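# Limits of memoryless globalization for SQP-type methods in constrained nonlinear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Globally convergent sequential quadratic programming (SQP) methods usually carry a penalty parameter, a filter, a funnel or a forcing sequence from one iteration to the next. We ask whether such memory can be dispensed with, as it can in unconstrained optimization. We consider methods whose steps have bounded length and do not ascend along the constraint where the projected gradient is large. For every deterministic memoryless method of this kind, the worst-case evaluation complexity is infinite for some smoothness bound and some tolerance. This already happens with two variables and one uniformly regular equality constraint. Suppose in addition that trial points come from a bounded number of steps that do not overshoot the linearized constraint. Then a memoryless method with a closed algorithmic map fails to converge on a smooth problem whose feasible set is a circle. For line search SQP with uniformly bounded and uniformly positive definite matrices, we find the exact order of the slowdown that convergence requires on these problems. As a consequence, geometrically decaying penalty parameters and filters of fixed length fail. A single scalar of memory restores the usual complexity bound. A memoryless method can still converge if uniform bounds are given up.

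**Keywords** Sequential quadratic programming · Globalization · Penalty-free methods · Evaluation complexity · Counterexample

**Mathematics Subject Classification** 90C30 · 90C55 · 90C60

## 1 Introduction

We study methods for the problem

$$
(NLP)\qquad \min_{x\in\mathbb R^2} f(x)\quad\text{s.t.}\quad c(x)=0,
$$

where $f,c:\mathbb R^2\to\mathbb R$ are infinitely differentiable. Our main results are negative, so they also concern methods designed for more variables and for general constraints.

The Armijo gradient method for unconstrained minimization has no memory: each iteration starts afresh from the current point. Constrained methods are built differently. Han [13] uses a penalty parameter, which implementations increase as needed. Fletcher and Leyffer [9] accumulate a filter. Gould and Toint [11] shrink a funnel; see also [14]. Facchinei et al. [8] use diminishing step sizes. Shen, Zhang, Wang and Shao [18] combine the subproblem of Burke and Han [2] with a nonmonotone line search, and need no penalty function, filter or restoration phase. Even they retain one quantity, a forcing sequence $\mathcal R_k$ that bounds the constraint violation.

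Such quantities have a known drawback. A difficulty met in one place can force short steps in other places where the problem is easy. Several devices have therefore been proposed for forgetting the past. Powell [17] lets the penalty parameter decay geometrically, and Chamberlain [4] showed that this method can cycle. Benson, Vanderbei and Shanno [1] compare a trial point only with the current iterate. SNOPT [10] permits decreases of its penalty parameters but restricts them. These examples leave open whether some better rule could forget safely. In particular, one may ask whether the last remaining device in [18] can be removed too.

We show that, within a wide class of methods, the obstruction does not depend on the acceptance rule. The idea is that a method which advances quickly cannot stay very close to the feasible set. All KKT points can then be hidden in a thin layer around that set, where the method passes over them. Further on, the method is drawn into the layer, and the objective rises while feasibility improves. If it then forgets this experience, it speeds up and makes the same mistake again.

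The step conditions (M1)–(M3) used below are stated in Sect. 3.1. Our results are as follows.

1. No deterministic memoryless method satisfying (M1)–(M2) has a finite worst-case complexity for all smoothness bounds and tolerances (Theorem 4.1). Derivatives of every order, arbitrary normal steps and discontinuous tests are allowed. The theorem also covers methods with memory, if the bound is required for all initial memory contents.
2. Under (M1)–(M3), one explicit family of problems on a circle serves for all methods at once. To converge, a run must spend many consecutive iterations in a region where it sees only a linear objective (Theorem 5.1). Hence no memoryless method in this class with a closed algorithmic map, in the sense of Zangwill [20], is globally convergent (Corollary 5.1).
3. For line search SQP with fixed spectral bounds on the matrices, the required number of such iterations is proportional to the size of the gradient in the layer (Theorem 6.1). This rules out decaying penalty parameters and filters of fixed length. It also shows that the forcing sequence cannot simply be dropped from the method of [18] (Corollary 6.1).
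4. One scalar of memory gives a complexity bound, and a memoryless method without uniform bounds can converge (Propositions 3.1 and 3.2).

The closest earlier negative results that we know are those of Chamberlain [4], which concern a particular algorithm, and of Wächter and Biegler [19], whose example defeats a class of interior point steps for every choice of step sizes. In our examples, suitable step sizes do give convergence, and the failure is caused by forgetting. Section 4 uses the resisting oracle technique of Nemirovsky and Yudin [16]. Requiring good behavior from every memory state is Dijkstra's notion of self-stabilization [7]. The memory lower bounds of Marsden et al. [15] address a different question, the number of bits needed for convex minimization in high dimension.

Section 2 fixes the model of computation. Section 3 describes the admissible steps and gives the two positive results. The complexity theorem is proved in Sect. 4, the failure of global convergence in Sect. 5, and the results for line search SQP in Sect. 6. Section 7 concludes.

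**Notation** Norms are Euclidean, and $e_1,e_2$ are the coordinate vectors. Where $\nabla c(x)\ne0$, let $P(x)$ be the orthogonal projector onto $\nabla c(x)^\perp$, and put

$$
n(x)=-\frac{c(x)\nabla c(x)}{\|\nabla c(x)\|^2},\qquad
\operatorname{res}(x)=\max\{|c(x)|,\ \|P(x)\nabla f(x)\|\}.
$$

Thus $\operatorname{res}(x)=0$ exactly at KKT points. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and has compact support in $(-1,1)$.

## 2 Preliminaries

An *evaluation* at $y$ returns the values and all derivatives of $f$ and $c$ at $y$.

**Definition 2.1** A *method* has a state $(x_k,\omega_k)$, where the memory $\omega_k$ belongs to an arbitrary set. In iteration $k$ it evaluates at $x_k$, then at finitely many further points, and returns $(x_{k+1},\omega_{k+1})$. Its choices depend only on its state and on the answers received in that iteration. A *run* is any sequence of permitted choices. The method is *deterministic* if the choices are unique, and *memoryless* if there is no $\omega_k$.

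Backtracking loops, corrections and inner solvers belong to a single iteration. A stopping tolerance is not an input of the method.

**Definition 2.2** For $\ell\ge1$, let $\mathcal F_\ell(L)$ consist of the problems with $|f|\le L$ and $\|\nabla c\|\ge\frac12$ everywhere, whose partial derivatives of orders $1,\dots,\ell$ are bounded by $L$. Consider the number of evaluations made in the iterations preceding the first iterate with $\operatorname{res}(x_k)\le\varepsilon$. The *complexity* $T_\ell(L,\varepsilon)$ is the supremum of this number over all problems in $\mathcal F_\ell(L)$, all starting points with $|c(x_0)|\le L$, and all initial memory contents.

For a memoryless method this is the usual worst-case evaluation complexity. Its unconstrained counterpart is $\mathcal O(\varepsilon^{-2})$ for the Armijo gradient method when $\ell\ge2$.

**Definition 2.3** For a memoryless method and a fixed problem, let $\mathcal A(x)$ be the set of permitted successors of $x$. The map $\mathcal A$ is *closed on* $\Omega$ if $x^j,x\in\Omega$, $y^j\in\mathcal A(x^j)$ and $(x^j,y^j)\to(x,y)$ imply $y\in\mathcal A(x)$.

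## 3 Algorithms

### 3.1 Conditions on the steps

Fix $K_0\ge0$, $\beta>0$ and an integer $q\ge1$. A step $p$ at $y$ is *non-ascending* if

$$
\|P(y)\nabla f(y)\|\ge K_0\quad\Longrightarrow\quad \nabla f(y)^TP(y)p\le0 .
$$

It is *non-overshooting* if $c(y)+\nabla c(y)^Tp$ lies between $0$ and $c(y)$, endpoints included. A *chain* from $x$ is a finite sequence $y_0=x$, $y_{i+1}=y_i+p_i$. Its length is $\sum_i\|p_i\|$.

- **(M1)** Every point evaluated in iteration $k$ lies within distance $\beta$ of $x_k$.
- **(M2)** The point $x_{k+1}$ ends a chain from $x_k$ of non-ascending steps, of length at most $\beta$.
- **(M3)** The chain in (M2) has at most $q$ steps, all non-overshooting. Every point evaluated in iteration $k$ also ends a chain from $x_k$ of at most $q$ non-overshooting steps, of length at most $\beta$.

**Remark 3.1** Consider a model

$$
\nabla f^Tp+\tfrac12p^TBp+\Psi(c+\nabla c^Tp),\qquad \|B\|\le M,
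$$

with arbitrary $\Psi$. Let $\|p\|\le\beta$, put $t=Pp$, and suppose that the model is no larger at $p$ than at $p-t$. Then $\nabla f^Tt\le\frac32M\beta\|t\|$. In the plane, $|\nabla f^Tt|=\|P\nabla f\|\,\|t\|$. So $p$ and its positive multiples are non-ascending with $K_0=2M\beta$, if $M>0$. This covers the usual SQP, S$\ell_1$QP and linearized augmented Lagrangian steps with bounded matrices. Line search SQP steps, composite trust region steps and damped Newton restoration steps are also non-overshooting. Chains allow for corrections such as the second SQP step in [18].

The next two methods use the SQP direction with $B_k=I$,

$$
d_k=-P(x_k)\nabla f(x_k)+n(x_k).
$$

It satisfies

$$
\nabla f(x_k)^Td_k=-\|P(x_k)\nabla f(x_k)\|^2+\mu_kc(x_k),\qquad
\mu_k=-\frac{\nabla c(x_k)^T\nabla f(x_k)}{\|\nabla c(x_k)\|^2}.
\tag{3.1}
$$

Both methods try $\alpha=\frac12,\frac14,\dots$, skip the values with $\alpha\|d_k\|>1$, and set $x_{k+1}=x_k+\alpha_kd_k$ for the first accepted value. They satisfy (M1)–(M3) with $K_0=0$ and $\beta=q=1$.

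### 3.2 A method with one scalar of memory

Let $\rho_{-1}=1$ and $\rho_k=\max\{\rho_{k-1},|\mu_k|+1\}$. Put $\phi_k=f+\rho_k|c|$ and $\Delta_k=\rho_k|c(x_k)|-\nabla f(x_k)^Td_k$. Accept $\alpha$ if

$$
\phi_k(x_k+\alpha d_k)\le\phi_k(x_k)-\alpha\Delta_k/2 .
$$

The following bound is of a standard type (compare [3, 5]). We include it for contrast.

**Proposition 3.1** *On $\mathcal F_2(L)$, with $|c(x_0)|\le L$ and $0<\varepsilon\le1$, this method reaches $\operatorname{res}(x_k)\le\varepsilon$ within $C(L)\varepsilon^{-2}$ evaluations.*

*Proof* The parameters $\rho_k$ are bounded in terms of $L$. By (3.1), $\Delta_k\ge\|P\nabla f(x_k)\|^2+|c(x_k)|$. Put $W_k=(f(x_k)+L)/\rho_k+|c(x_k)|$. Since $f+L\ge0$ and $\rho_k$ is nondecreasing,

$$
0\le W_{k+1}\le W_k-\frac{\alpha_k\Delta_k}{2\rho_k},\qquad W_0\le3L .
$$

Hence $|c(x_k)|\le3L$, the directions are bounded, and $\|d_k\|^2\le C(L)\Delta_k$. Taylor's formula then bounds $\alpha_k$ below in terms of $L$. Each iteration thus uses a bounded number of evaluations. It reduces $W_k$ by a fixed multiple of $\varepsilon^2$ as long as $\operatorname{res}(x_k)>\varepsilon$. □

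### 3.3 A memoryless method

Write $h_k=|c(x_k)|$. If $h_k=0$, accept $\alpha$ when

$$
f(x_k+\alpha d_k)\le f(x_k)+\tfrac12\alpha\nabla f(x_k)^Td_k .
$$

If $h_k>0$, accept $\alpha$ when

$$
\alpha\le h_k\quad\text{and}\quad|c(x_k+\alpha d_k)-(1-\alpha)c(x_k)|\le\tfrac12\alpha h_k .
$$

**Proposition 3.2** *On every problem in $\mathcal F_2(L)$ and from every starting point, this method satisfies $\liminf_k\operatorname{res}(x_k)=0$.*

*Proof* If all iterates are feasible, the usual Armijo argument applies. Otherwise, from the first infeasible iterate on,

$$
0<(1-\tfrac32\alpha_k)h_k\le h_{k+1}\le(1-\tfrac12\alpha_k)h_k .
$$

The directions are therefore bounded, and Taylor's formula gives $\alpha_k\ge a\min\{h_k,1\}$ for some $a>0$. The upper inequality yields $h_k\to0$ and $\sum\alpha_kh_k<\infty$. The lower one then yields $\sum\alpha_k=\infty$. By (3.1) and $\alpha_k\le h_k$,

$$
f(x_{k+1})\le f(x_k)-\alpha_k\|P\nabla f(x_k)\|^2+C\alpha_kh_k .
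$$

So $\sum\alpha_k\|P\nabla f(x_k)\|^2<\infty$, and the assertion follows. □

Here the violation itself drives diminishing step sizes like those of [8]. The method is arbitrarily slow from nearly feasible starting points. We now show that some lack of uniformity is unavoidable.

## 4 Worst-case complexity

In this section the method is deterministic and satisfies (M1)–(M2). We may assume $\beta\ge1$. Fix $\ell\ge1$, and put $K=\max\{K_0,2\}$ and $s=s(x)=x_1/\beta$.

Choose a smooth function $w:\mathbb R\to[0,1]$ that equals $1$ on $[3,7]$ and has compact support in $(1,9)$. Choose smooth $10$-periodic functions $g_1,g_2$ with

$$
g_1(s)=-s\ \text{ on }[-6,3],\qquad g_2(s)=-s\ \text{ on }[-2,7].
$$

Modulo $10$, both have slope $-1$, except that $g_1$ rises within $(3,4)$ and $g_2$ rises within $(7,8)$.

Call a smooth function $\gamma$ *small* if it has compact support in $(-1,1)$ and its derivatives of orders $0,\dots,\ell$ are bounded by $\delta$. Here $\delta\in(0,\frac14]$ is fixed so that $\|\nabla(w(s)\gamma(x_2))\|\le\frac14$ for all small $\gamma$. Given small functions $\gamma_0,\gamma_1,\dots$ and $\eta\in(0,1)$, define

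$$
\begin{aligned}
c(x)&=x_2+\sum_{i\ge0}w(s-10i)\gamma_i(x_2),\\
f(x)&=K\beta\Big[\chi\big(c(x)/\eta\big)g_1(s)+\big(1-\chi(c(x)/\eta)\big)g_2(s)\Big].
\end{aligned}
\tag{4.1}
$$

Then $\|\nabla c-e_2\|\le\frac14$, and so $\|Pe_1\|\ge\frac35$.

We compare (4.1) with the *easy problems*

$$
E_i(\gamma):\qquad \min\ K\beta g_2(s)\quad\text{s.t.}\quad x_2+w(s-10i)\gamma(x_2)=0,\qquad\gamma\text{ small}.
$$

They all belong to one class $\mathcal F_\ell(L_0)$, where we take $L_0\ge\beta+3$. Their residual is at least $\frac35K>1$ on the strip

$$
S_i=\{x:0\le s(x)-10i\le5\}.
$$

Let $-1\le s(y)-10i\le6$. Problem (4.1) coincides with $E_i(\gamma_i)$ near $y$ whenever

$$
s(y)-10i<3\qquad\text{or}\qquad|y_2+\gamma_i(y_2)|>\eta .
\tag{4.2}
$$

The first lemma shows that the edges of $S_i$ can be crossed in one direction only.

**Lemma 4.1** *In a run on (4.1), each of the inequalities $s(x_k)\ge10i$ and $s(x_k)>10i+5$ remains true once it holds.*

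*Proof* Where $s-10i\in[0,1]\cup(5,6]$, we have $\partial_1c=0$ and $\partial_1f=-K$. Thus $P\nabla f=-Ke_1$, and non-ascending steps do not decrease $x_1$. A chain of length at most $\beta$ that crossed either edge from right to left would contain a step that starts in one of these zones and decreases $x_1$. □

The second lemma keeps a bounded number of evaluations away from the feasible set.

**Lemma 4.2** *There are numbers $1=\eta_0>\eta_1>\dots>0$ with the following property. If $t_1,t_2,\dots$ are revealed one at a time, one can choose small functions $\gamma^{(0)}=0,\gamma^{(1)},\dots$ such that*

$$
\gamma^{(j)}=\gamma^{(j-1)}\ \text{ near }t_1,\dots,t_{j-1},\qquad |t_l+\gamma^{(j)}(t_l)|\ge\eta_j\quad(l\le j).
$$

*Each derivative of $\gamma^{(j)}$ has a bound that does not depend on the points $t_l$.*

*Proof* Choose $\eta_j\le\eta_{j-1}/2$ so small that the derivatives of orders $0,\dots,\ell$ of

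$$
b_j(t)=2\eta_j\,\chi(8t/\eta_{j-1})
$$

are bounded by $2^{-j}\delta$. If $|t_j+\gamma^{(j-1)}(t_j)|\ge\eta_j$, set $\gamma^{(j)}=\gamma^{(j-1)}$.

Otherwise $|t_j|\le\frac34$. Since $t\mapsto t+\gamma^{(j-1)}(t)$ is $2$-Lipschitz, we also have $|t_j-t_l|\ge\eta_{j-1}/4$ for $l<j$. Set $\gamma^{(j)}=\gamma^{(j-1)}+b_j(\cdot-t_j)$. The added term is supported in $(-1,1)$, vanishes near the earlier points, and raises the value at $t_j$ by $2\eta_j$. All the assertions follow. □

**Theorem 4.1** *Let a deterministic method satisfy (M1)–(M2), and let $\ell\ge1$. Then $T_\ell(L,\varepsilon)=\infty$ for some $L$ and some $\varepsilon>0$.*

*More precisely, suppose that $N=T_\ell(L_0,1)$ is finite. For any initial memory there is a problem of the form (4.1), with $f$ and all derivatives of $f$ and $c$ bounded, on which the run from $x_0=0$ satisfies*

$$
\operatorname{res}(x_k)\ge\eta_N/4\qquad\text{for all }k .
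$$

*Proof* It suffices to prove the second statement. Put $\eta=\eta_N/2$. We choose $\gamma_0,\gamma_1,\dots$ in turn so that

$$
|c(x_k)|>\eta\quad\text{whenever}\quad3\le s(x_k)-10i\le4 .
\tag{4.3}
$$

By Lemma 4.1, the iterates with $s\le10i+5$ form an initial segment of the run. By (M1), this segment does not depend on the functions $\gamma_l$ with $l>i$. Later choices therefore cannot spoil (4.3) for the index $i$.

Suppose that $\gamma_0,\dots,\gamma_{i-1}$ have been chosen, and provisionally set the other functions to zero. Let $k_i$ be the first index for which $x_{k_i}\in S_i$ and the second coordinate of $x_{k_i}$ is at most $\beta+2$ in absolute value. If there is no such index, keep $\gamma_i=0$; then (4.3) holds. Otherwise, every point $y$ evaluated before iteration $k_i$ has $s(y)<10i+1$ or $|y_2|>2$. So the run up to $k_i$ does not depend on $\gamma_i$, and its earlier iterates satisfy (4.3).

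Starting from the state $(x_{k_i},\omega_{k_i})$, simulate the method until an iterate lies outside $S_i$. When its $j$-th evaluation is requested at $y$, apply Lemma 4.2 with $t_j=y_2$ and answer with the data of $E_i(\gamma^{(j)})$. Later modifications do not change this answer.

At most $N$ evaluations are requested. Otherwise the run on $E_i(\gamma^{(N)})$ from this state would make more than $N$ evaluations while all its iterates had residual greater than $1$. Its starting violation is at most $L_0$, so this would contradict the definition of $N$.

Let $\gamma_i$ be the last function produced. Every point $y$ evaluated in the simulation satisfies

$$
-1\le s(y)-10i\le6,\qquad|y_2+\gamma_i(y_2)|\ge\eta_N>\eta .
$$

By (4.2), the simulation is the actual run on (4.1). The iterates are among the evaluated points, so they satisfy (4.3). By Lemma 4.1, the run leaves $S_i$ to the right and never returns. This completes the construction.

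Each $\gamma_i$ arises in at most $N$ stages of Lemma 4.2. Hence $f$ and all derivatives of $f$ and $c$ are bounded, and the problem lies in some $\mathcal F_\ell(L)$.

Finally, all iterates have $s\ge0$. If $|c(x_k)|<\eta/2$, then (4.3) shows that $s(x_k)\notin[3,4]$ modulo $10$. At such a point $\nabla f=-Ke_1$, so $\|P\nabla f\|>1$. In every case, $\operatorname{res}(x_k)\ge\eta/2$. □

**Remark 4.1** The non-ascent condition was used only at points near which $c$ and $f+Kx_1$ depend on $x_2$ alone. There, in any exact Taylor model of the problem, a step that decreases $x_1$ is worse than its vertical component. So the theorem also covers steps that minimize such models, of any order, over a Euclidean trust region. No prior bound on the model Hessians is needed for them.

**Remark 4.2** There is no conflict with Proposition 3.1. That bound assumes $\rho_{-1}=1$, and it is not uniform over the initial penalty parameter. Theorem 4.1 says that no method in the class has a bound that is uniform over its memory.

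## 5 Global convergence

The iterates in Sect. 4 may escape to infinity, and the problem depends on the method. Under (M3) we can use a single family of problems with a compact feasible set. Methods need not be deterministic in this section.

Fix $K>0$ with $K\ge2K_0$, and fix $R\ge\max\{8\beta,2\}$. Let

$$
c(x)=\frac{\|x\|^2-R^2}{2R},\qquad f_0(x)=Kx_1 .
$$

Denote this problem by $(P_0)$. We use polar coordinates $(r,\theta)$, the unit tangent vector $e_\theta$, and the rescaled angle $u=15\theta/\pi-\frac52$, taken modulo $30$. Note that $\sin\theta\ge\frac12$ for $u\in[0,10]$.

Choose a smooth $2\pi$-periodic function $G(\theta)$ such that:

- $G=\cos\theta$ for $u\in[0,5]$, and $G'=-\sin\theta$ for $u\in[6,8]$;
- $G'<0$ for $u\notin(5,6)$;
- $G'$ has exactly two zeros, both simple.

Such a function is obtained by giving $G'$ a positive part inside $(5,6)$ whose mass makes its integral vanish. For $0<\eta\le\frac12$, let $(P_\eta)$ have the same constraint and the smooth objective

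$$
f_\eta(x)=Kx_1+K\chi\big(c(x)/\eta\big)\,r\,\big(G(\theta)-\cos\theta\big).
\tag{5.1}
$$

Then

$$
e_\theta^T\nabla f_\eta=K\big[\chi(c/\eta)G'(\theta)-(1-\chi(c/\eta))\sin\theta\big].
\tag{5.2}
$$

Thus $(P_\eta)$ has exactly two KKT points, a nondegenerate minimizer and a nondegenerate maximizer, both with $u\in(5,6)$. Also, $f_\eta=f_0$ near every point with $0<u<5$ or $c>\eta$. Put

$$
\Omega=\{1\le u\le6,\ 0\le c\le1\},\qquad X_0=\{c\ge0,\ u\notin[2,6]\}.
$$

The set $\Omega$ is compact, and the residual of $(P_0)$ is at least $K/2$ on it. The set $X_0$ has nonempty interior.

**Definition 5.1** Iteration $k$ of a run on $(P_\eta)$ is *easy* if $x_k\in\Omega$ and $f_\eta=f_0$ near every point evaluated in that iteration.

The next lemma limits how fast non-overshooting steps can approach the circle. Write $z(x)=\min\{c(x),1\}/(16R)$.

**Lemma 5.1** *Let $c(y)\ge0$, and let $p$ be a non-overshooting step at $y$ with $\|p\|\le\beta$. Then*

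$$
c(y+p)\ge\frac{\|p\|^2}{2R},\qquad z(y+p)\ge z(y)^2 ,
$$

*and the step changes $u$ by at most $7.5\|p\|/R$. If $u(y)\in(6,7)$ and $p$ is non-ascending for $(P_\eta)$, then the step does not decrease $u$.*

*Proof* Write $\nabla c(y)^Tp=-b\,c(y)$ with $b\in[0,1]$. Since $c$ is quadratic,

$$
c(y+p)=(1-b)c(y)+\frac{\|p\|^2}{2R}.
\tag{5.3}
$$

This proves the first inequality. If $b\le\frac12$, then $z(y+p)\ge z(y)/2\ge z(y)^2$. If $b>\frac12$, then

$$
\|p\|\ge\frac{R\,c(y)}{2\sqrt{R^2+2Rc(y)}}\ge\frac{\min\{c(y),1\}}{2\sqrt2},
$$

and (5.3) again gives $z(y+p)\ge z(y)^2$.

Since $\|y\|\ge R$, the angle changes by at most $\arcsin(\|p\|/R)\le\pi\|p\|/(2R)$, in the direction given by the sign of $e_\theta^Tp$. For $u\in(6,7)$, (5.2) gives $e_\theta^T\nabla f_\eta\le-K/2\le-K_0$. A non-ascending step there has $e_\theta^Tp\ge0$. □

**Theorem 5.1** *Given an integer $N\ge1$, put*

$$
z_0=\frac1{256Rq^2N^2},\qquad \eta=z_0^{\,2^{q(N+1)}}.
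$$

*Every run on $(P_\eta)$ that starts in $X_0$ and satisfies (M1)–(M3) either contains $N$ consecutive easy iterations or satisfies $\inf_k\operatorname{res}(x_k)>0$.*

*Proof* Suppose that there are no $N$ consecutive easy iterations. By Lemma 5.1, $c\ge0$ along all chains, and each chain changes $u$ by less than $1$. We prove the following by induction on $k$.

> **Claim.** If $u(x_k)\in[4,6]$, then $c>\eta$ at every point evaluated in iteration $k$.

Each such point is at most $q$ steps away from $x_k$, and $c\ge16Rz$. By Lemma 5.1 it suffices to show that

$$
z(x_k)\ge z_0^{\,2^{qN}}.
\tag{5.4}
$$

This is clear if $c(x_k)>1$. Otherwise $x_k\in\Omega$. Let $x_j,\dots,x_k$ be the longest string of consecutive iterates in $\Omega$ that ends at $x_k$.

Iterations $j,\dots,k-1$ are easy. For those with $u\in[4,6]$, this is the induction hypothesis. The others evaluate only at points with $0<u<5$. Consequently $k-j<N$. There are two cases.

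**Case (i):** $j\ge1$ and $c(x_{j-1})>1$. Then $z(x_{j-1})=1/(16R)\ge z_0$, and at most $qN$ steps lead from $x_{j-1}$ to $x_k$. Lemma 5.1 gives (5.4).

**Case (ii):** $j=0$, or $c(x_{j-1})\le1$. We first show that $u(x_j)<2$. For $j=0$ this follows from $x_0\in X_0$. For $j\ge1$, we have $u(x_{j-1})\in(0,1)\cup(6,7)$. The last assertion of Lemma 5.1 excludes the second interval, so again $u(x_j)<2$.

Thus $u$ advances by at least $2$ in at most $qN$ steps between $x_j$ and $x_k$. One of these steps has length at least $R/(4qN)$. At its endpoint,

$$
c\ge\frac{R}{32q^2N^2}\ge\frac1{16q^2N^2},
$$

so $z\ge z_0$ there. At most $qN$ steps remain, and (5.4) follows. The claim is proved.

Now suppose that $c(x_k)\le\eta/2$. By the claim, $u(x_k)\notin[4,6]$. Then (5.2) gives

$$
\|P\nabla f_\eta(x_k)\|\ge K\min_{u\notin(5,6)}|G'|>0 .
$$

So the residual is bounded away from zero. □

The iterates stay in the region $\|x\|\ge R$, where $\|\nabla c\|\ge1$. In the second alternative, no accumulation point is therefore a KKT point or an infeasible stationary point of $|c|$. The iterates are bounded whenever the method keeps the violation bounded.

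**Corollary 5.1** *Let a memoryless method satisfy (M1)–(M3). Assume one of the following.*

1. *On $(P_0)$, the number of iterations needed to reach $\operatorname{res}<K/2$ is bounded over all runs starting in $\Omega$.*
2. *Its algorithmic map for $(P_0)$ is closed on $\Omega$, and no run on $(P_0)$ stays in $\Omega$ forever.*

*Then, for some $\eta$, every run on $(P_\eta)$ starting in $X_0$ satisfies $\inf_k\operatorname{res}(x_k)>0$. In particular, a memoryless method satisfying (M1)–(M3) whose algorithmic map is closed on $\Omega$ fails to converge on $(P_0)$ or on some $(P_\eta)$.*

*Proof* Under either assumption there is $N$ such that no run on $(P_0)$ has $N$ consecutive iterates in $\Omega$. This is immediate under assumption 1. Under assumption 2, arbitrarily long such strings would yield an infinite run in $\Omega$, by compactness, a diagonal argument and closedness.

Since the method is memoryless, consecutive easy iterations on $(P_\eta)$ form part of a run on $(P_0)$. There cannot be $N$ of them, and Theorem 5.1 applies. For the last assertion, note that a run on $(P_0)$ that stays in $\Omega$ has residual at least $K/2$. □

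**Remark 5.1** In Theorem 5.1, $N$ grows only like $\log\log(1/\eta)$. The reason is that (M3) permits pure Newton steps toward the circle, which square the violation. When the normal and tangential steps share one step size, the required slowdown is much larger, as we show next.

## 6 Line search SQP methods

Let $d_k$ and $\lambda_k$ be the solution and multiplier of

$$
\min_d\ \nabla f(x_k)^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad c(x_k)+\nabla c(x_k)^Td=0 .
$$

The symmetric matrices are arbitrary subject to $M^{-1}I\preceq B_k\preceq MI$, with $M\ge1$ fixed. For any $K>0$, put

$$
\Gamma=\max\{1,\max|G'|\},\qquad v=\frac K{4M},\qquad\beta_0=v+M(\Gamma+1)K .
$$

Choose $\bar c>0$ and then $R$ so that

$$
\bar c\le\min\{1,v\},\qquad\bar c\,(K+M\beta_0)\le\frac{v^2}{2M},\qquad R\ge\max\Big\{2,\ 16\beta_0,\ \frac{\beta_0^2}{2\bar c}\Big\}.
$$

We use Sect. 5 with $K_0=K/2$, $\beta=2\beta_0$ and $q=2$. Runs start in $X_0\cap\{c\le\bar c\}$. Constants below do not depend on $\eta$ or $N$.

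**Lemma 6.1** *Let $0\le c(x)\le\bar c$, let $d$ and $\lambda$ be the SQP direction and multiplier for $(P_\eta)$ at $x$, and let $\alpha\in(0,1]$.*

1. *We have $\|d\|\le\beta_0$ and $|\lambda|\le C/\eta$. The steps $\alpha d$ and $\alpha n(x)$ are non-ascending and non-overshooting, and they preserve $0\le c\le\bar c$.*
2. *Suppose also that $0<u(x)<8$ and $f_\eta=f_0$ near $x$. Then*

$$
\|d\|\ge v,\qquad|\lambda|\le K+M\beta_0,\qquad-\nabla f_0^Td\ge\tfrac12d^TBd\ge\frac{v^2}{2M}.
$$

*Moreover, the step $\alpha d$ increases $u$ by an amount between $a_1\alpha$ and $a_2\alpha$, for constants $a_1,a_2>0$.*

*Proof* We have $d=n+\tau e_\theta$, where $\|n\|\le c(x)\le v$ and

$$
\tau=-\frac{e_\theta^T\nabla f_\eta+e_\theta^TBn}{e_\theta^TBe_\theta},\qquad|e_\theta^TBn|\le\frac K4 .
$$

By (5.2), $|e_\theta^T\nabla f_\eta|\le\Gamma K$, which gives $\|d\|\le\beta_0$. If $|e_\theta^T\nabla f_\eta|\ge K/2$, then $\tau$ has the opposite sign and $|\tau|\ge v$. So the steps are non-ascending.

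Both steps satisfy (5.3) with $b=\alpha$, and the choice of $R$ keeps $c$ in $[0,\bar c]$. Also, $|\lambda|\le\|\nabla f_\eta\|+M\beta_0$, and $\|\nabla f_\eta\|\le C/\eta$ on this annulus by (5.1). This proves part 1.

In part 2 we have $\tau\ge v$ and $\|\nabla f_0\|=K$. The identity $\nabla f_0^Td=-d^TBd+\lambda c(x)$ and the choice of $\bar c$ give the displayed inequalities. The increase of the angle is $\arctan\big(\alpha\tau/(r-\alpha\|n\|)\big)$. Here $\tau\in[v,\beta_0]$, and the denominator lies in $[R-1,R+1]$. This gives $a_1$ and $a_2$. □

**Theorem 6.1** *There is $a>0$ such that the following holds for every integer $N\ge1$ and $\eta=a/N$. Consider a run on $(P_\eta)$ in which every trial point and the next iterate have the form $x_k+\alpha d_k$ with $\alpha\in(0,1]$. Then the run either contains $N$ consecutive easy iterations or satisfies $\inf_k\operatorname{res}(x_k)>0$.*

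*Proof* We follow the proof of Theorem 5.1; only the estimate in the claim changes. Since $c\le\bar c\le1$, Case (i) does not occur. In Case (ii), the easy iterations $j,\dots,k-1$ advance $u$ by at least $2$ and at most $5$. Lemma 6.1 gives

$$
\frac2{a_2}\le\sum_{l=j}^{k-1}\alpha_l\le A:=\frac5{a_1}.
$$

Put $b_0=v^2/(2R)$. By (5.3),

$$
c(x_k)\ge b_0\sum_{l=j}^{k-1}\alpha_l^2\prod_{l<i<k}(1-\alpha_i).
$$

Recall that $1-\alpha\ge e^{-2\alpha}$ for $0\le\alpha\le\frac12$. If some $\alpha_l$ exceeds $\frac12$, the last such index gives $c(x_k)\ge b_0e^{-2A}/4$. Otherwise every product is at least $e^{-2A}$, and the Cauchy–Schwarz inequality gives $\sum\alpha_l^2\ge4/(a_2^2N)$. In both cases,

$$
c(x_k)\ge\frac{a'}N,\qquad a'=b_0e^{-2A}\min\Big\{\frac14,\frac4{a_2^2}\Big\}.
$$

Take $a<\min\{a'/2,\ b_0/4,\ \frac12\}$. Then $c(x_k)>\eta$, so $\|d_k\|\ge v$ by Lemma 6.1. Every trial point satisfies

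$$
c(x_k+\alpha d_k)\ge(1-\alpha)c(x_k)+b_0\alpha^2\ge\min\{c(x_k)/2,\ b_0/4\}>\eta .
$$

This proves the claim, and the rest of the proof is unchanged. □

We apply these results to two families of acceptance rules. Fix an integer $m\ge1$ and $\sigma\in(0,1)$.

**Rule A (penalty parameters that decay).** Let $\phi_k=f+\rho_k|c|$. Backtrack from $\alpha=1$ by a fixed factor until

$$
\phi_k(x_k+\alpha d_k)\le\phi_k^{\rm ref}+\sigma\alpha\big(\nabla f(x_k)^Td_k-\rho_k|c(x_k)|\big).
$$

Any reference value $\phi_k^{\rm ref}\ge\phi_k(x_k)$ is allowed, including the nonmonotone choices of Grippo, Lampariello and Lucidi [12]. The initial penalty parameter is fixed, and

$$
|\lambda_k|\le\rho_k\le\nu\rho_{k-1}+\Phi\Big(\max_{0\le j<m}|\lambda_{k-j}|\Big).
$$

Here $0\le\nu<1$, $\Phi$ is a polynomial with nonnegative coefficients, and negative indices are ignored in the maximum. Powell's update $\rho_k=\max\{|\lambda_k|,\frac12(\rho_{k-1}+|\lambda_k|)\}$ is an example.

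**Rule B (comparison with the last $m$ iterates).** Fix $\gamma_f\ge0$ and $h_{\max}>0$. The method tries $x_k+d_k$ first. It accepts this point at least whenever $|c(x_k+d_k)|\le h_{\max}$, $-\nabla f(x_k)^Td_k\ge\frac12d_k^TB_kd_k$, and

$$
f(x_k+d_k)\le f(x_j)-\gamma_f|c(x_j)|+\sigma\nabla f(x_k)^Td_k\qquad(k-m<j\le k).
\tag{6.1}
$$

Otherwise it may backtrack, take a step $\alpha n(x_k)$, or add a second SQP step from $x_k+d_k$ with the same matrix bounds. This includes line search filters that keep only the last $m$ iterates.

**Corollary 6.1** *For each instance of Rule A or Rule B and each $K>0$, there are $\bar c$, $R$ and $\eta$ with the following property. Every run on $(P_\eta)$ starting in $X_0\cap\{c\le\bar c\}$ is bounded and satisfies $\inf_k\operatorname{res}(x_k)>0$.*

*Proof* Boundedness follows from Lemma 6.1. It remains to bound the length of strings of easy iterations.

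For Rule A, take $\eta=a/N$. At the trial points of an easy iteration,

$$
\phi_k(x_k+\alpha d_k)-\phi_k(x_k)=\alpha\big(\nabla f_0^Td_k-\rho_kc(x_k)\big)+\frac{\rho_k\alpha^2\|d_k\|^2}{2R}.
$$

By Lemma 6.1, backtracking therefore returns

$$
\alpha_k\ge\frac{a_3}{1+\rho_k}
\tag{6.2}
$$

for a constant $a_3>0$. All multipliers are $\mathcal O(N)$, so $\rho_k$ is bounded by a polynomial in $N$. In easy iterations the multipliers are bounded by a constant. After $m+\mathcal O(\log N)$ consecutive easy iterations, $\rho_k$ is thus bounded by a constant as well. By (6.2) and Lemma 6.1, the run then leaves $\Omega$ within a bounded number of further easy iterations. Every string has length $\mathcal O(\log N)$, which is less than $N$ for large $N$. Theorem 6.1 applies.

For Rule B, require in addition that

$$
\bar c\le h_{\max},\qquad(K+\gamma_f)\bar c\le\frac{(1-\sigma)v^2}{2M}.
$$

Within a string of easy iterations, $u$ does not decrease and $r\in[R,R+\bar c]$. Hence $f_0(x_j)\ge f_0(x_k)-K\bar c$ for $j\le k$ in the string. Since $f_0$ is linear, Lemma 6.1 shows that (6.1) and the other two acceptance conditions hold after the first $m$ iterations of the string. From then on, unit steps are accepted. Every string thus has length at most $m+5/a_1+1$, whatever $\eta$ is. Theorem 5.1 applies with any larger $N$. □

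**Remark 6.1** The order in Theorem 6.1 is sharp. With the nondecreasing update $\rho_k=\max\{\rho_{k-1},|\lambda_k|\}$ we have $\rho_k=\mathcal O(N)$. By (6.2), every string of easy iterations then has length $\mathcal O(N)$. On these problems, the slowdown caused by a nondecreasing penalty parameter is thus, up to a constant, the slowdown that every convergent line search must suffer.

**Remark 6.2** Consider Algorithm A of [18], with matrices satisfying fixed bounds as above. Choose $K$ so small that $\beta_0$ is below its lower radius $\underline\sigma$. Its modified subproblem then coincides with the ordinary one along the run. Suppose that its test involving $\mathcal R_k$ is omitted, or replaced by a fixed bound on the violation, at the iterations where its switching condition holds. The resulting method is an instance of Rule B, and so it fails on some $(P_\eta)$. The restriction imposed by the forcing sequence is therefore needed for the convergence theorem of [18].

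## 7 Conclusion

Among deterministic methods satisfying (M1)–(M2), a worst-case complexity bound cannot be uniform over the memory contents. In particular, no memoryless method has one for all smoothness bounds and tolerances. Under (M3), a memoryless method with a closed algorithmic map is not globally convergent. For line search SQP on our examples, convergence requires a slowdown of the same order as that produced by a nondecreasing penalty parameter.

Some questions remain. Our examples are smooth but not analytic. Theorem 4.1 does not cover randomized methods, methods that receive the tolerance as an input, or methods that may travel uphill along the constraint. It would also be useful to know which rules can lower a penalty parameter safely, for instance in return for accumulated decrease of the objective. The flexible penalty function of Curtis and Nocedal [6] is a natural starting point.
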